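# On the Hypothesis Classes of Recurrent Networks with Product Units: A Characterization, and an Architecture That No Algorithm Learns

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the hypothesis classes of finite recurrent architectures of sum, product and threshold units when every weight and threshold ranges over all real numbers. Arithmetic is exact, sum units have no bias, and a word is accepted if the output ever becomes positive. A class that contains the empty and the full language is the class of such an architecture if and only if it is effectively analytic ($\Sigma^1_1$). As a consequence, there is one architecture of VC dimension 1 that no algorithm learns in the distribution-free sense. This holds for noise-free examples, unlimited running time, any sample size and arbitrary programs as hypotheses, and also with rectifiers in place of threshold units. Every architecture of finite VC dimension can be learned with some hyperarithmetical oracle, but no single such oracle serves for all. The proof constructs architectures that inspect their own weights.

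## 1 THE NETWORK MODEL

We use the three kinds of units of [Wiklicky, 1994]. An *architecture* $N$ is a finite directed graph, with loops and parallel connections allowed. It has three input units $s,u_0,u_1$. Every other unit has at least one incoming connection and is a $\Sigma$-, $\Pi$- or $\Theta$-unit. One of these is the output unit.

A *configuration* assigns a real weight to every connection and a real threshold to every $\Theta$-unit. No parameter is frozen, shared or bounded. All non-input units have value 0 at time 0. If a unit has connections from $v_1,\dots,v_k$ with weights $w_1,\dots,w_k$, its value at time $t+1$ is, according to its kind,

$$\sum_i w_iv_i(t),\qquad \prod_i w_iv_i(t),\qquad\text{or}\qquad \varphi\Big(\sum_i w_iv_i(t)-\theta\Big).$$

Here $\varphi$ is the step function, equal to 1 on positive numbers and 0 elsewhere. In a *rectifier architecture* we take $\varphi(y)=\max(0,y)$ instead.

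A binary word $x=x_1\dots x_n$ is presented as follows. At time 0 all three input units carry a 1. At time $t=1,\dots,n$ the unit $u_{x_t}$ carries a 1. All other input values are 0. The word is *accepted* if the output is positive at some time.

Each configuration thus accepts a language. The set of all these languages is the *hypothesis class* $\mathcal L(N)$. We call $\emptyset$ and $\{0,1\}^*$ the *trivial* languages and write $\mathcal T$ for the set of these two. The *VC dimension* of $N$ is the supremum of the sizes of finite sets of words on which $\mathcal L(N)$ realizes every labelling.

## 2 THE MAIN RESULTS

[Wiklicky, 1994] reduced Hilbert's tenth problem to the loading problem for recurrent networks and concluded that they have no universal learning algorithm. That argument leaves two matters open. First, it freezes all weights except certain self-loops. With all weights free, its task is solved by setting them to zero. Second, its solvable instances can all be solved by enumeration, so it does not exclude learning from examples that some configuration produced.

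Both matters depend on how far the wiring alone can restrict what a network does. Our first result answers this.

**Theorem 1** *Let $\mathcal C$ be a class of languages that contains the two trivial ones. There is an architecture $N$ with $\mathcal L(N)=\mathcal C$ if and only if $\mathcal C$ is $\Sigma^1_1$. The architecture can be computed from a $\Sigma^1_1$ definition of $\mathcal C$.*

The definition of $\Sigma^1_1$ is recalled in Section 3.1. It covers every class definable in arithmetic. Thus one architecture accepts exactly the regular languages as its parameters range over the reals, another exactly the context-free languages, and another exactly NP. There is also one whose only non-trivial language is the set of primes.

We turn to learning. A *learning algorithm* is a randomized algorithm that receives a list of labelled words and may return a program. Its hypothesis is the set of words this program accepts. The program may simulate a rational configuration of any architecture, or do anything else.

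Given a target $L$ and a distribution $\mu$ on words, draw $m+1$ words independently from $\mu$ and give the algorithm the first $m$, labelled by $L$. Its *error* is the probability that it returns no program or misclassifies the last word.

**Theorem 2** *There is an architecture $N$ of VC dimension 1 with the following property. For every learning algorithm and every $m\ge1$ there are $L\in\mathcal L(N)$ and $\mu$ for which the error from $m$ examples exceeds $\frac12-\frac1m$. Every non-trivial language of $N$ is finite, and every language of $N$ has an integer configuration. There is also a rectifier architecture with these properties.*

The obstacle persists when the network can be evaluated. Call a learning algorithm *total* if, on every sample, it returns with probability 1 a program that halts on all words. Totality is the usual requirement in computable agnostic learning.

**Theorem 3** *There is an architecture, and also a rectifier architecture, that satisfies Theorem 2 with respect to all total learning algorithms, and for which it is decidable whether a given rational configuration accepts a given word.*

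Totality cannot be dropped here, since one can search the integer configurations for one that fits the sample.

The next result says how much more than an algorithm is needed. In learning *relative to $H$*, both the algorithm and its program may consult the oracle $H$.

**Theorem 4** *(a) If $N$ has finite VC dimension $d$, then relative to some hyperarithmetical set there is a learning algorithm with error at most $d/(m+1)$ for all $m$, $\mu$ and $L\in\mathcal L(N)$.*

*(b) For every hyperarithmetical $H$ there is an architecture of VC dimension 1 for which the error bound of Theorem 2 holds against all learning algorithms relative to $H$.*

For the architecture of Theorem 2, therefore, $m$ examples contain enough information for error $1/(m+1)$, while every algorithm has worst-case error above $\frac12-\frac1m$.

Finally, Theorem 1 classifies three questions about architectures.

**Decision 1 Loading**

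*INSTANCE: An architecture $N$ and finitely many labelled words.*

*QUESTION: Does some configuration give all of them their labels?*

**Decision 2 Learnability**

*INSTANCE: An architecture $N$.*

*QUESTION: Is its VC dimension finite?*

**Decision 3 Equivalence**

*INSTANCE: Architectures $N$ and $N'$.*

*QUESTION: Is $\mathcal L(N)=\mathcal L(N')$?*

**Corollary 5** *These problems are $\Sigma^1_1$-complete, $\Pi^1_1$-complete and $\Pi^1_2$-complete, respectively. The first remains so for one fixed architecture and two labelled words.*

## 3 THE PROOF

Choosing weights that simulate a machine is standard. The difficulty is to control *all other* choices. The network will inspect itself, and the weights of the inspecting units are as arbitrary as the rest. We first build a guard that enforces conditions of the form "zero" and "non-zero". Monitors then turn these into conditions on values, which we use to enforce the behavior of a machine.

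We write $\Sigma(v_1,\dots,v_k)$ and $\Pi(v_1,\dots,v_k)$ for new units with the listed predecessors. By $v^{[d]}$ we mean the end of a new chain of $d$ single-input $\Sigma$-units that starts at $v$, with $v^{[0]}=v$. Put $v(t)=0$ for $t<0$. Under every configuration,

$$v^{[d]}(t)=\kappa\, v(t-d)$$

for a constant $\kappa$, which may be zero. In particular, $s^{[d]}$ vanishes at all times other than $d$.

### 3.1 EFFECTIVELY ANALYTIC CLASSES

We list the words in length-lexicographic order and identify a language with its characteristic sequence $\ell$. The first $n$ terms of a sequence $f$ are written $f|n$.

**Definition 1** A class $\mathcal C$ is $\Sigma^1_1$ if there is a decidable relation $R$ such that

$$\ell\in\mathcal C\iff \exists f\in\mathbb N^{\mathbb N}\ \forall n\ R(\ell|n,\,f|n).$$

Sets of numbers of this kind are defined likewise. Complements of $\Sigma^1_1$ sets are $\Pi^1_1$, and sets of numbers that are both are *hyperarithmetical*. A $\Pi^1_2$ condition says that a $\Sigma^1_1$ condition holds for all $\ell$. We need the following standard facts [Rogers, 1967, Sacks, 1990].

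1. The $\Sigma^1_1$ conditions include the arithmetical ones. They are effectively closed under conjunction, disjunction, number quantifiers and existential quantifiers over sequences.
2. If $H$ is hyperarithmetical, then so is the halting problem $H'$ relative to $H$, and every class arithmetical in $H$ is $\Sigma^1_1$.
3. If $Q$ is a $\Pi^1_1$ relation on numbers with $\forall a\,\exists b\,Q(a,b)$, then some hyperarithmetical function $\pi$ satisfies $\forall a\,Q(a,\pi(a))$.

For a given word and time, positivity of the output is a computable Boolean combination of polynomial inequalities in the parameters. Acceptance is therefore arithmetical in the digits of the configuration. By fact 1, $\mathcal L(N)$ is $\Sigma^1_1$, uniformly in $N$. This is one direction of Theorem 1.

### 3.2 THE GUARD

Call a value $v(t)$ *blind* if, under each configuration, it is the same for all input words. A *test* consists of two disjoint finite sets $P$ and $Z$ of pairs $(v,t)$, with $t\ge1$ and $v(t)$ blind, such that every unit occurring in $Z$ also occurs in $P$. A configuration *passes* if $v(t)\ne0$ on $P$ and $v(t)=0$ on $Z$.

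**Lemma 6** *Let $N_0$ be an architecture with a test. Let $p$ be a non-input unit and $T\geq1$ a time with $p(T)$ blind. For a configuration $C$, let $L_T(C)$ be the set of words on which $p(t)\neq0$ for some $t\ge T$. By adding $\Sigma$- and $\Pi$-units one can construct $N$ with*

$$\mathcal L(N)=\mathcal T\cup\{L_T(C): C\text{ passes}\}.$$

*Proof.* A violation of $P$ will disconnect $p$ from the output. A violation of $Z$ will raise an alarm that accepts every word. Each alarm line also carries a reference signal, so that cutting the line disconnects $p$ as well.

Let $Z=\{(v_j,t_j):1\le j\le k\}$ and choose $r_j$ with $(v_j,r_j)\in P$. Let $K$ bound all times in the test, and put

$$R_j=r_j+jK+2,\qquad T_j=t_j+jK+2,\qquad D=(k+1)K+2.$$

The numbers $R_j,T_j$ are pairwise distinct and lie between 3 and $D$. Add the units

$$\begin{aligned}
a_j&=\Sigma\big(s^{[r_j-1]},s^{[t_j-1]}\big),\qquad y_j=\Pi(v_j,a_j),\\
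e&=\Sigma\big(s,\ y_1^{[K]},y_2^{[2K]},\dots,y_k^{[kK]},\ p^{[D+2]}\big),\\
g&=\Pi\big(s^{[D+T]},\ (v^{[D+T-t]})_{(v,t)\in P'}\big),\qquad h=\Sigma(g,h),\\
q&=\Sigma\big(s,\ s^{[T_1-1]},\dots,s^{[T_k-1]},\ h\big),\\
o&=\Pi(e,e,q,q),
\end{aligned}$$

where

$$P'=P\cup\{(e,R_j),\ (a_j,t_j),\ (q,T_j):1\le j\le k\}.$$

The output is $o$. Nothing feeds back into $N_0$.

Fix any configuration, and let $C$ be its restriction to $N_0$. The unit $a_j$ vanishes except at times $r_j$ and $t_j$. Hence

$$e(R_j)=\kappa_j\,v_j(r_j)\,a_j(r_j),\qquad e(T_j)=\kappa_j\,v_j(t_j)\,a_j(t_j),\tag{1}$$

with the *same* constant $\kappa_j$ in both equations.

The unit $g$ vanishes except at time $D+T+1$, when it is a constant multiple of

$$G=\prod_{(v,t)\in P'}v(t).$$

Before time $D+T+3$ the unit $q$ can therefore be non-zero only at times $1,T_1,\dots,T_k$. All factors of $G$ are blind. If $\lambda$ is the weight of the loop at $h$, then for some constant $\kappa$ and all $i\ge0$,

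$$e(D+T+3+i)\;q(D+T+3+i)=\kappa\,G\,\lambda^i\,p(T+i),\tag{2}$$

where $\lambda^0=1$. Finally, $o(t+1)=\omega\,e(t)^2q(t)^2$ for a constant $\omega$.

If $\omega\le0$, no word is accepted. Let $\omega>0$, so that a word is accepted exactly if $e(t)q(t)\neq0$ for some $t$. For $t\le D+T+3$ these products do not depend on the word. If one of them is non-zero, every word is accepted. Suppose they all vanish. If $\kappa G\lambda=0$, then by (2) no word is accepted.

In the remaining case, (2) shows that the language is $L_T(C)$. Since $G\ne0$, all values listed in $P'$ are non-zero. From $e(R_j)\ne0$ we get $\kappa_j\ne0$. From $q(T_j)\neq0$ we get $e(T_j)=0$. As $a_j(t_j)\ne0$, equation (1) gives $v_j(t_j)=0$. So $C$ passes.

Conversely, let $C$ pass. Give weight 0 to the connection from $s$ to $e$ and weight 1 to all other new connections. Then $G\neq0$ and $e(1)=e(T_j)=0$, so the language is $L_T(C)$. For any $C$, setting all new weights to 1 gives $o(2)=1$ and the full language. Setting them to 0 gives the empty language. ∎

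For a rational configuration, a finite computation tells which case of this proof applies.

### 3.3 THE MONITORS

**Lemma 7** *Let $V$ be a set of non-input units of an architecture whose values up to time $T$ are blind. For each $v\in V$, let $n_v(1),\dots,n_v(T)$ be integers, not all zero. One can add $\Sigma$- and $\Pi$-units, which feed nothing back, and give a test with the following property. A configuration of the old architecture extends to one that passes if and only if there are constants $c_v\ne0$ with*

$$v(t)=c_v\,n_v(t)\qquad(v\in V,\ 1\le t\le T).$$

*If all $c_v$ equal 1, the new weights can be taken to be integers.*

*Proof.* We first produce a signal that follows a given on/off pattern at times $1,\dots,T'$ with a constant amplitude. Assume the pattern is on at least once. Add

$$a=\Sigma\big(s^{[0]},\dots,s^{[T']}\big),\qquad d=\Sigma\big(\Pi(a,a),\,a^{[1]}\big).$$

Then $d(t+2)=\alpha a(t)^2+\beta a(t)$ for constants $\alpha,\beta$. For $1\le t\le T'$, require $d(t+2)=0$, and require $a(t)\neq0$ or $a(t)=0$ as the pattern says. Also require $d(T'+3)\ne0$.

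By the last requirement, $\alpha y^2+\beta y$ is not the zero polynomial, so it has at most one non-zero root. Hence $a$ has the same value at all its "on" times. The requirements are met if $a$ follows the pattern with amplitude 1, $a(T'+1)=2$, $\alpha=1$ and $\beta=-1$. We call such a unit $a$ a *line*.

Now fix $v\in V$. Let $b=\max_t|n_v(t)|$, $E=b^2+1$ and $T'=E+T$. Take lines $a_1^+,\dots,a_b^+,a_1^-,\dots,a_b^-$ with the following patterns.

- At time 1, only $a_1^+$ is on.
- At each of the times $2,\dots,E$, exactly one pair $a_i^+,a_j^-$ is on, and every pair occurs.
- At time $E+t$, exactly $|n_v(t)|$ lines are on. They are minus lines if $n_v(t)>0$ and plus lines otherwise.

Add $y=\Sigma(v^{[E]},a_1^+,\dots,a_b^-)$. Require $y(2)\ne0$, and $y(t+1)=0$ for $2\le t\le T'$.

Each line contributes a fixed amount to $y$ when it is on, and $v^{[E]}$ vanishes up to time $E$. So the first two groups of times force all plus lines to contribute one number $\rho\neq0$ and all minus lines to contribute $-\rho$. The third group gives $\gamma v(t)=\rho\,n_v(t)$ for a constant $\gamma$. Since some $n_v(t)$ is non-zero, $\gamma\ne0$. Put $c_v=\rho/\gamma$.

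Conversely, if $v(t)=c_vn_v(t)$, take $\rho=1$ and $\gamma=1/c_v$. All tested values are blind, and every tested unit is required to be non-zero at least once. So the requirements form a test. ∎

### 3.4 THE CORE

We next describe a network with *prescribed* weights, called a *core*. It has two parameters, $\xi\in\mathbb R$ and $\vartheta\in(0,1]$. Units with activation $\varphi$, whether step or rectifier, are called *switches*.

**Buffers.** Two switches compute $i_c(t+1)=\varphi(u_c(t))$ for $c=0,1$. A run starts in the state where both buffers are 1 and everything else is 0. The buffers then show the letters of the word in turn.

**Registers.** A register is a $\Sigma$-unit $z$ with five switches as commands and one switch $\sigma$ as its sensor:

$$z(t+1)=z(t)+\mathrm{inc}(t)-\mathrm{dec}(t)+\xi\big(\mathrm{add}(t)-\mathrm{sub}(t)\big)+2\,z(t-1)\,\mathrm{dbl}(t-1),\tag{3}$$

$$\sigma(t+1)=\varphi\big(1-z(t)/\vartheta\big).\tag{4}$$

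The last term of (3) comes from a unit $\Pi(z,\mathrm{dbl})$. Only one register, the *parameter register*, ever receives add or sub. The others will hold natural numbers, on which (4) is an exact test for zero, whatever $\vartheta$ is.

**Control.** A finite automaton reads the buffers and sensors at each step. It drives the commands and an accepting switch $\mathrm{acc}$. Following [Minsky, 1967], we take one switch for each pair of a state and a symbol. Its net input is the sum of the switches that lead to that state, minus the Hamming distance between its symbol and the current one. A start switch with net input $i_0+i_1-1$ leads to the initial state. The commands and $\mathrm{acc}$ receive sums of these switches.

At most one of the pair and start switches is on at a time. So, while the sensors are 0 or 1, all net inputs of the control are integers at most 1, and both activations give 0 or 1.

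**Output.** With the step function we put $p=\mathrm{acc}$. With rectifiers, $p$ is a $\Sigma$-unit fed by three $\Pi$-units, so that

$$p(t+2)=\sigma(t)^2-\sigma(t)+\mathrm{acc}(t),\tag{5}$$

where $\sigma$ is the sensor of the parameter register. Only this sensor can be the first switch to leave $\{0,1\}$. If it does, (5) is non-zero for either value of $\mathrm{acc}$.

For a core $M$, let $M(\xi,\vartheta)$ be the set of words on which $p$ is ever non-zero.

A core can store its input as it arrives. For $n+1$ consecutive steps the control holds $\mathrm{dbl}=1$ on an empty register and copies the bits of $1x$ to $\mathrm{inc}$. This leaves the number

$$J_{n+1}+\sum_{i=1}^n x_iJ_{n+1-i},\qquad J_1=1,\quad J_2=3,\quad J_{i+1}=J_i+2J_{i-1}.$$

By induction each $J_i$ exceeds the sum of its predecessors, so $x$ can be computed from this number. Afterwards the control works as a counter machine, pausing after each instruction until the sensors are up to date. With enough registers it can run any algorithm on $x$ [Minsky, 1967].

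**Lemma 8** *From a core $M$ one can construct an architecture $N$, with the same activation, such that*

$$\mathcal L(N)=\mathcal T\cup\{M(\xi,\vartheta):\xi\in\mathbb R,\ 0<\vartheta\le1\}.$$

*The trivial languages, and $M(\xi,1)$ for integer $\xi$, have integer configurations. From a rational configuration one can compute a description of its language, either as a specified trivial language or as $M(\xi,\vartheta)$ with rational $\xi,\vartheta$.*

*Proof.* Take the graph of $M$, and let $V$ be the set of its $\Sigma$-units and switches. To *drive* $v\in V$ at time $t$ means to add a connection from $s^{[t-1]}$ to $v$. This connection contributes at no other time. A suitable weight on it gives $v(t)$ any value in the range of the unit.

We prescribe integer values for all units of $V$ at times $1,\dots,T$. At time 1 all are driven to 1. There follows a series of *trials*, each of three steps. In the first two steps, all units of $V$ are driven to given values. In the third, the unit on trial is not driven and is prescribed the value it would take in $M$, while the others are driven to 0.

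The trials are listed below. Values not mentioned are 0, and values are set in the second step unless stated otherwise.

- For each switch of the control, including the commands and $\mathrm{acc}$: every assignment of 0 and 1 to its predecessors in $M$.
- For each buffer: the zero assignment, with prescribed response 0.
- For each sensor: $z=0$, and $z=1$.
- For each register: $z=1$; $\mathrm{inc}=1$; $\mathrm{dec}=1$; $\mathrm{add}=\mathrm{sub}=1$; and, in the first step, $z=\mathrm{dbl}=1$.
- For the unit (5), if present, in the first step: $\sigma=1$; $\sigma=2$; and $\mathrm{acc}=1$.

All prescribed responses are integers independent of $\xi$ and $\vartheta$.

Two last steps follow the trials. At time $T-1$ all units of $V$ are driven to 0. At time $T$ the buffers are not driven and are prescribed the value 1, while the others are driven to 0. We connect each buffer $i_c$ to $u_c^{[T-1]}$ instead of $u_c$. The initial 1 on the input then reaches it at time $T$, and all values in $V$ up to time $T$ are blind.

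Apply Lemma 7 and then Lemma 6 to obtain $N$. Consider a configuration that passes, and divide each $v\in V$ by its constant $c_v$. For switches $c_v>0$, and with the step function $c_v=1$. After time $T$ each unit is updated by the same rule as in the third step of its trials. We examine these rules.

- The control switches agree with $M$ on all Boolean arguments.
- The buffers respond correctly to 0 by their trial, and to 1 by their value at time $T$.
- A register computes a linear combination of the six terms in (3). Its trials make the coefficients $1,1,-1,\xi,-\xi,2$ for some real $\xi$.
- A sensor computes $\varphi(A+Bz)$, with value 1 at $z=0$ and value 0 at $z=1$. So $A>0$ and $A+B\le0$, and for a rectifier $A=1$. This is (4) with $\vartheta=-A/B\in(0,1]$.
- The three trials of the unit (5) determine its three coefficients.

Let $\xi,\vartheta$ be the values found for the parameter register. Those of the other registers have no effect. At time $T$ the rescaled network is in the starting state of the core, since its $\Pi$-units received only zeros at time $T-1$.

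By induction it follows the run of $M$ forever, or up to and including the first time at which a switch leaves $\{0,1\}$. In the second case both accept, by (5). Hence $L_T(C)=M(\xi,\vartheta)$.

Conversely, given $\xi$ and $\vartheta$, use the weights of $M$, put weight 1 on the chains, and choose the driving weights to produce the prescribed values. Then all $c_v$ equal 1. If $\xi$ is an integer and $\vartheta=1$, all parameters can be integers. The last claim follows from the remark after Lemma 6, because $\xi$ and $\vartheta$ are obtained from the parameters and the $c_v$ by rational operations. ∎

The thresholds used in the converse are integers that depend only on $M$. So the lemma also holds if they are preset and only the weights are free.

### 3.5 THE CHARACTERIZATION

*Proof of Theorem 1.* Let $\mathcal C\supseteq\mathcal T$ be given by $R$ as in Definition 1. We program a core with the step function.

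For integers $a,b$ the core can ask whether $a+b\xi<\vartheta$. It loads this number into the parameter register, reads the sensor, and unloads the number again. To compare $\xi$ with a fraction $a/b$, where $b\geq1$, it asks whether

$$1+(b\xi-a)<\vartheta\qquad\text{and whether}\qquad 1-(b\xi-a)<\vartheta .$$

Since $\vartheta\le1$, a positive answer to the first question proves $\xi<a/b$, and a positive answer to the second proves $\xi>a/b$. If both answers are negative, the comparison is *undecided*.

The core runs the following process, which does not depend on the input word. It compares $\xi$ with every rational number in turn, and *aborts* if a comparison is undecided. Whenever the comparisons determine another term of the continued fraction $\xi=[a_0;a_1,a_2,\dots]$, it computes that term. The equations

$$a_{i+1}=1+2f(i)+\ell(i),\qquad f(i)\in\mathbb N,\quad \ell(i)\in\{0,1\},\tag{6}$$

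then give longer and longer parts of two sequences $f$ and $\ell$. The process also aborts if $R(\ell|n,f|n)$ fails for some $n$. The core accepts the $k$-th word if the process aborts or finds $\ell(k)=1$.

If the process aborts, $M(\xi,\vartheta)$ is the full language. Suppose it never does. Then $\xi$ is irrational, because the comparison of a rational $\xi$ with itself is undecided. The irrationals with a given initial part of their continued fraction are those in an open interval with rational endpoints, so every term is eventually found. Thus $M(\xi,\vartheta)$ is the language $\ell$, and $f$ witnesses that $\ell\in\mathcal C$.

Conversely, let $\ell\in\mathcal C$ have witness $f$. Define $\xi=[0;a_1,a_2,\dots]$ by (6), and let $\vartheta=1$. Then $\xi$ is irrational, no comparison is undecided, and $M(\xi,1)$ is the language $\ell$. Lemma 8 now gives $\mathcal L(N)=\mathcal C$. Every step of the construction is effective. ∎

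*Proof of Corollary 5.* The upper bounds follow from Section 3.1 by counting quantifiers. For hardness, let $U\subseteq\mathbb N$ be $\Sigma^1_1$-complete.

For Decision 1, realize the class $\mathcal T\cup\{\{1^{n+1}\}:n\in U\}$. The task of accepting $1^{n+1}$ and rejecting the empty word is solvable exactly if $n\in U$.

For Decision 2, take the class of those languages $L$ for which $L\in\mathcal T$ or $n\in U$. It is $\Sigma^1_1$ uniformly in $n$, and it has finite VC dimension exactly if $n\notin U$.

For Decision 3, write a $\Pi^1_2$-complete set as $\{n:\forall \ell\ (\ell\in\mathcal C_n)\}$, with $\mathcal C_n$ uniformly $\Sigma^1_1$. Realize the class consisting of $\mathcal T$ and all sequences that belong to $\mathcal C_n$ after deletion of their first two bits. If $\ell\notin\mathcal C_n$, this class lacks $01\ell$. So it equals the class of all languages exactly if $\mathcal C_n$ does. Compare it with a fixed architecture for the class of all languages. ∎

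### 3.6 THE LEARNING PROBLEM

For integer weights and for rectifiers we need a countable version of Theorem 1.

**Lemma 9** *Let $W_0,W_1,\dots$ be uniformly recursively enumerable languages. With either activation there is an architecture whose class is $\mathcal T\cup\{W_n:n\in\mathbb N\}$, and in which every language has an integer configuration. If the $W_n$ are uniformly decidable, then acceptance by rational configurations is decidable.*

*Proof.* The core issues add once. It then decrements the parameter register until the sensor is non-zero, counting the number $n$ of decrements. Finally it accepts $x$ if $x$ appears in $W_n$.

The count stops at the least $n\ge0$ with $\xi-n<\vartheta$, and this is $\xi$ itself if $\xi\in\mathbb N$. With the step function the language is $W_n$. With rectifiers the sensor then shows $1-(\xi-n)/\vartheta>0$. If $\xi=n$, the language is again $W_n$. Otherwise every word is accepted, by (5). Now apply Lemma 8. ∎

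*Proof of Theorems 2 and 4(b).* Fix an oracle $H$ and list the learning algorithms $A_0,A_1,\dots$ relative to $H$. Computably choose pairwise disjoint sets $B_{j,m}$ of $m^2$ words each.

Run $A_j$ on $m$ examples from the uniform distribution on $B_{j,m}$, with a uniformly random subset of $B_{j,m}$ as target. With probability at least $1-1/m$ the last word drawn is not among the examples, and its label is then independent of the hypothesis. The average error is therefore at least $\frac12-\frac1{2m}$. So some subset has error greater than $\frac12-\frac1m$.

Consider the probability that $A_j$ returns a program on a given sample, and the probability that it returns one accepting a given word. Both can be approximated from below using $H$. Hence $H'$ can compute each error to any precision, and can find a subset $S_{j,m}\subseteq B_{j,m}$ with error greater than $\frac12-\frac1m$.

Order the pairs $(j,m)$ computably, and let $L_k$ be the union of the first $k$ of these subsets. The class

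$$\mathcal C=\mathcal T\cup\{L_k:k\in\mathbb N\}$$

is a chain under inclusion, so it has VC dimension 1. For large $k$ we have $L_k\cap B_{j,m}=S_{j,m}$, so $\mathcal C$ contains the required target for every $j$ and $m$. If $H$ is hyperarithmetical, $\mathcal C$ is $\Sigma^1_1$ by fact 2. Theorem 1 then gives Theorem 4(b).

For Theorem 2 take $H=\emptyset$. By the limit lemma there are computable finite lists $L_{k,i}$ that equal $L_k$ for all large $i$. Let $W_{k,i}$ be $L_{k,i}$ if $L_{k,i'}=L_{k,i}$ for all $i'>i$, and the full language otherwise. These languages are uniformly recursively enumerable, and together with $\mathcal T$ they form $\mathcal C$. Apply Lemma 9. ∎

*Proof of Theorem 3.* Take $H=\emptyset$ and the same sets $B_{j,m}$. For all $j,m$ in parallel, search for a target $S_{j,m}\subseteq B_{j,m}$ on which the following event has probability greater than $\frac12-\frac1m$: the algorithm $A_j$ returns a program that halts on the last word with the wrong answer. This condition is semi-decidable. If $A_j$ is total, the probability is its error, so the search succeeds.

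Keep the first subset found for each pair, and let $W_n$ be the union of those found within $n$ steps. This is a uniformly decidable chain of finite languages. Apply Lemma 9. ∎

*Proof of Theorem 4(a).* On each set $X$ of $d+1$ words, some labelling is realized by no language of $N$. This is a $\Pi^1_1$ condition on $X$ and the labelling. By fact 3, a hyperarithmetical function $\pi$ selects such a labelling for every $X$.

For a finite set $Y$ of words, let $F_Y$ consist of the labellings of $Y$ that extend no $\pi(X)$ with $X\subseteq Y$. This family is computable from $\pi$, has VC dimension at most $d$, and contains the restriction of every target.

Join two members of $F_Y$ by an edge if they differ at exactly one word. For any finite family of VC dimension at most $d$, this graph can be oriented with all out-degrees at most $d$ [Haussler *et al.*, 1994]. Fix the first such orientation for each $Y$.

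To classify a word $x$, let $Y$ consist of $x$ and the sample words. If exactly one member of $F_Y$ fits the sample, follow it. If two do, follow the head of the edge between them. An error requires an edge that leaves the target in the direction of $x$. So, among any $m+1$ words drawn, at most $d$ cause an error when placed last. By symmetry the error is at most $d/(m+1)$. ∎

## 4 CONCLUSIONS

Behind the unsolvability of Hilbert's tenth problem lies a characterization: the diophantine sets are the recursively enumerable ones [Matijasevich, 1970]. Theorem 1 is the corresponding statement for recurrent architectures. Up to the two trivial languages, wiring alone can impose any $\Sigma^1_1$ restriction on what a network represents.

Hardness results for loading [Judd, 1990, Blum and Rivest, 1992, Wiklicky, 1994, Abrahamsen *et al.*, 2021] control the weights by training data or by freezing them. They concern algorithms that must use the given architecture. Theorem 2 has neither restriction. Its targets are finite languages with integer weights, so the failure of learning cannot be attributed to a difficult target function.

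Networks with real weights can accept every language [Siegelmann and Sontag, 1994], and smaller classes have been obtained by restricting the time and the weights [Balcázar *et al.*, 1997]. Analytic sets occur in [Cabessa and Finkel, 2019] in another role, as sets of infinite inputs accepted by a single network. A Rice theorem for networks with given weights appears in [Dantsin and Wolpert, 2024]. We know of no earlier characterization of the classes obtained from one graph with unrestricted weights. Our guard borrows the idea of a self-checking circuit [Anderson and Metze, 1973], but it must allow for all weights being wrong at once.

Computable learners were studied in [Soloveichik, 2008] and [Agarwal *et al.*, 2020]. Abstract classes of finite VC dimension with no computable learner, even an improper one, are due to [Sterkenburg, 2022] and [Delle Rose *et al.*, 2023]. The diagonal arguments of Section 3.6 and the use of omitted labellings are adapted from these works. What is new is that such a class is the *entire* hypothesis class of a finite network. [Harrison-Trainor and Akbari, 2024] show, under mild assumptions, that learnable classes which are natural in a computability-theoretic sense are computably learnable. By Theorems 2 and 3, being defined by an architecture with free weights gives no such guarantee.

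Our construction has limits. It uses product units, sum units without bias, and an exact comparison of the output with zero. The graphs are built for the purpose, and their non-trivial languages occupy a set of weights of measure zero. Unbounded time is necessary for Theorems 2 and 3: with a computable deadline, loading is a sentence in the decidable theory of the real field, and finite VC dimension then yields a learning algorithm. We do not know whether finite VC dimension yields one for architectures without product units.
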